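# Bounds on Tail Probabilities in Unitary Ensembles: An Intersection Property for the Tracy–Widom Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** For binomial and Poisson variables, the Gaussian distribution function at the signed log-likelihood lies between two consecutive values of the exact distribution function. We prove that the Tracy–Widom distribution $F$ has the same intersection property. If $L$ is the length of the longest increasing subsequence of a random permutation of Poisson size, then $\Pr(L<n)\le F(G(n))\le\Pr(L\le n)$ for every intensity and every $n$, where $G$ is an elementary function built from the two large deviation rates. This is a limiting case of a two-sided inequality for the largest of $N\ge4$ eigenvalues of a Jacobi unitary ensemble. Under the same restriction on $N$, the inequality covers geometric last passage percolation, complex Wishart matrices, the Gaussian unitary ensemble, and the current of the totally asymmetric simple exclusion process with step initial condition. The bounds contain no error terms and no unspecified constants.

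## 1 Introduction

Let $L$ be the length of the longest increasing subsequence of a uniformly random permutation whose size is Poisson distributed with mean $t^2$, and suppose that we want to evaluate $\Pr(L\le n)$. For $n$ near $2t$, the theorem of Baik, Deift and Johansson [2] gives the approximation $F((n-2t)/t^{1/3})$, where $F$ is the Tracy–Widom distribution function [18]. For $n$ far from $2t$, the upper and lower tails are of logarithmic order $e^{-I}$ and $e^{-H}$ [17], where
$$I=2n\operatorname{arcosh}\frac n{2t}-2\sqrt{n^2-4t^2},\qquad H=t^2-2nt+\frac{3n^2}4+\frac{n^2}2\ln\frac{2t}n. \tag{1}$$

For a binomial or Poisson variable $K$, one inequality covers both regimes. If $\Phi$ is the standard Gaussian distribution function and $G$ is the signed square root of twice the large deviation rate, then $\Pr(K<k)\le\Phi(G(k))\le\Pr(K\le k)$ [1, 10, 19]. Harremoës [9] calls this the *intersection property* and derives it from inequalities for Gamma and negative binomial waiting times.

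These waiting times are passage times through a single row of random weights. Here the row is replaced by a rectangle, and $\Phi$ is replaced by $F$. The tails of $F$ have exponents $\frac43s^{3/2}$ and $\frac1{12}|s|^3$, so we put $G_t(n)=(3I/4)^{2/3}$ for $n\ge2t$ and $G_t(n)=-(12H)^{1/3}$ for $n<2t$. We shall prove that
$$\Pr(L<n)\le F(G_t(n))\le\Pr(L\le n)\qquad\text{for all }t>0,\ n=0,1,2,\dots \tag{2}$$

Earlier results treat the regimes separately. There are expansions in the central region [3, 5, 13], moderate deviation asymptotics [15, 16], and precise large deviation asymptotics [6]. The tail bounds in [14] contain unspecified constants. Those in [4] have the right exponents up to a factor $1\pm\varepsilon$, in a restricted range and for large dimension. We know of no earlier inequality that confines a Tracy–Widom probability to one step of an exact distribution.

As in [9, 19], we fix the integer parameters and vary the continuous one. The derivative is no longer explicit, but it satisfies a known Painlevé equation [7, 8], and we compare it with Painlevé II by the maximum principle. In the upper tail our change of variable is the classical Liouville–Green transformation, which was applied to these ensembles in [13].

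Section 2 collects inequalities for $F$. Section 3 defines the signed log-likelihood of a Jacobi ensemble, and Section 4 sets up the comparison. Sections 5 and 6 treat the upper and the lower tail. The main theorem is proved in Section 7 and specialized in Section 8. We end with a summary and a discussion. We write $x_+=\max(x,0)$.

## 2 The Tracy–Widom distribution

We use the following facts from [11, 18]. The equation $u''=su+2u^3$ has a solution with $u>0$ and $u'<0$ such that $u\sim\mathrm{Ai}(s)$ as $s\to\infty$ and $u=\sqrt{-s/2}\,(1+O(|s|^{-3}))$ as $s\to-\infty$. These asymptotics may be differentiated, and
$$U:=F'/F=\int_s^\infty u^2=u'^2-su^2-u^4 .$$
Put
$$p=u^2/U,\qquad\delta=1/p,\qquad W=-u'/u,\qquad m=W\delta,\qquad h=u^4/U .$$
Then
$$U'=-pU,\qquad U''=2mp^2U,\qquad m^2p^4=sp^2+p+Up^3=p(sp+1+h). \tag{3}$$
As $s\to\infty$ we have $(m,h)\to(\frac12,0)$ and $U\sim\exp(-\frac43s^{3/2})/(8\pi s)$. As $s\to-\infty$ we have $(m,h)\to(\frac14,1)$ and $U=s^2/4+O(1/|s|)$.

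**Lemma 1.** *We have $W'>0$, $h<1$, $\frac14\le m\le\frac12$ and $m+h\le\frac54$.*

*Proof.* Differentiation gives
$$W'=\delta(1-h),\quad \delta'=2m-1,\quad W''=2m(1+h)-1,\quad m'=\delta W'+W(2m-1),$$
$$W'''=2WW''+2\delta(1+h)W'-8u^2W^2 .$$
The last equation shows that $W'$ has no non-positive local minimum. Since $W'\to0$ at both ends, $W'>0$ and $h<1$.

If $m$ reached $\frac12$ it would increase strictly from then on, which contradicts its limit. At a critical point with $m<\frac14$ we have $m''=2(2m-1)W'+\delta W''<0$. Hence $m$ has no minimum below $\frac14$, and $m\ge\frac14$.

Let a dot denote $\delta\,\frac{d}{ds}$. Put $\gamma=4m-1\in[0,1]$ and $\Gamma=\delta^3(1-h)>0$. Then
$$\dot m=\Gamma-\tfrac{1-\gamma^2}8,\qquad\dot h=-h\gamma,\qquad\dot\Gamma=\Gamma\Big(\frac{h\gamma}{1-h}-\tfrac32(1-\gamma)\Big).$$
At a maximum of $m+h$ above $\frac54$ we have $\gamma>4(1-h)$ and $\Gamma=h\gamma+(1-\gamma^2)/8$. Therefore
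$$\ddot m+\ddot h=\dot\Gamma+h\gamma(2\gamma-4h)>\tfrac12h\gamma(7\gamma-3)+\tfrac5{16}(1-\gamma^2).$$
The right side is non-negative for $\gamma\ge\frac37$, and otherwise it is at least $-\frac9{56}+\frac{25}{98}>0$. This is impossible at a maximum. ∎

**Lemma 2.**

(a) *For $s\ge0$ we have $m^2p^3\ge1+h$, $mp^3\ge2$ and $\delta\le0.63$.*

(b) *For $s\le0$ we have $W\le1$, $\;0<2\delta+s\le1.26$ and $(2\delta+s)W/\sqrt\delta\le\sqrt2$.*

(c) *For $s<0$ put $\omega=(U-s^2/4)/(m^2p)$. Then*
$$1-\omega=\frac{(1+sp/2)^2}{m^2p^3},\qquad0\le\omega\le h,\qquad\Big(1-\frac1{4m}\Big)^2\le1-\omega,\qquad U-\frac{s^2}4\le\frac{3p}{16}.$$

*Proof.* Part (a) follows from (3) and $m\le\frac12$.

By (3), $2+sp=m^2p^3+1-h>0$. By Lemma 1, $W$ and $2\delta+s$ increase and $\delta$ decreases, so it is enough to check the upper bounds in (b) at $s=0$. There $W^3=m(1+h)\le1$ and $2W\sqrt\delta=2\sqrt{mW}\le\sqrt2$.

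The identity in (c) is a rearrangement of (3). It gives
$$1-\omega=\frac{(m^2p^3+1-h)^2}{4m^2p^3}\ge1-h .$$
Since $2+sp>0$, the function $4U/s^2$ increases from its limit $1$ at $-\infty$, so $\omega\ge0$. Next, $\gamma\le4(1-h)$ gives $1-\frac1{4m}=\frac\gamma{1+\gamma}\le\frac12\sqrt\gamma\le\sqrt{1-h}$. Finally $\omega m^2\le(\frac54-m)m^2\le\frac3{16}$. ∎

## 3 The signed log-likelihood for Jacobi ensembles

The Jacobi unitary ensemble with parameters $N\ge1$ and $a,b\ge0$ has density on $(0,1)^N$ proportional to
$$\prod_{i<j}(x_i-x_j)^2\prod_ix_i^a(1-x_i)^b.$$
Let $P=P_{N,a,b}$ be the distribution function of $\max_ix_i$. Put
$$\theta=2N+a+b,\qquad A(x)=x(1-x),\qquad\Delta(x)=a^2(1-x)+b^2x-\theta^2A(x).$$
Let $e_-<e_+$ be the roots of $\Delta$. We call $e_+$ the *edge*. Define
$$\varphi(\rho)=-\frac{\Delta(\rho)}{4A(\rho)}=\frac14\Big(\theta^2-\frac{a^2}\rho-\frac{b^2}{1-\rho}\Big),\qquad y_0(x)=\sup_{x<\rho<e_+}(\rho-x)\varphi(\rho)\quad(x<e_+).$$

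**Definition 1.** The *signed log-likelihood* of the ensemble is
$$G(x)=G_{N,a,b}(x)=\begin{cases}\big(\tfrac34I(x)\big)^{2/3},& I(x)=\displaystyle\int_{e_+}^x\frac{\sqrt\Delta}A,&\text{for }x\ge e_+;\\[2ex] -\big(12H(x)\big)^{1/3},& H(x)=\displaystyle\int_x^{e_+}\frac{y_0}A,&\text{for }x<e_+.\end{cases}$$

Until Section 7 we assume $a,b>0$, so that $0<e_-<e_+<1$. Since $\varphi$ is concave, the supremum is attained at a unique point $\rho_0(x)$. By the implicit function theorem, $\rho_0$ and $y_0$ are analytic, also across $e_+$, and
$$y_0'=-\varphi(\rho_0),\qquad y_0''=\frac{-\varphi'(\rho_0)^2}{2\varphi'(\rho_0)+(\rho_0-x)\varphi''(\rho_0)}>0,\qquad y_0(0)=N(N+a).$$
Consequently each of the two branches of $G$ extends analytically across $e_+$, and both satisfy $G'(e_+)^3=\Delta'(e_+)/(4A(e_+)^2)$.

Put $y=AP'/P$. We use the following known result [7, 8]. With $\nu_1=\nu_2=\theta/2$, $\nu_3=(a+b)/2$ and $\nu_4=(b-a)/2$, the function $\sigma=-y-\nu_1^2x+(\nu_1^2+\nu_3\nu_4)/2$ satisfies the $\sigma$-form of Painlevé VI,
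$$\sigma'(A\sigma'')^2+\big(\sigma'[2\sigma+(1-2x)\sigma']+\nu_1\nu_2\nu_3\nu_4\big)^2=\prod_{k=1}^4(\sigma'+\nu_k^2).$$
Let $\ell(X)=y+(X-x)y'$ be the tangent to $y$ at $x$. Substituting and cancelling the factor $\sigma'$ gives
$$\begin{aligned}(Ay'')^2&=\theta^2\ell(0)\ell(1)+y'\big(a^2\ell(1)-b^2\ell(0)\big)+4y'\ell(0)\ell(1)\\&=\theta^2\ell(e_-)\ell(e_+)+4y'\ell(0)\ell(1).\end{aligned} \tag{4}$$
If the tangent has the zero $\rho$, this reads
$$(Ay''/y')^2=\Delta(\rho)-4y'A(\rho)=4A(\rho)\Big(\frac y{\rho-x}-\varphi(\rho)\Big). \tag{5}$$

The function $P$ is a multiple of a determinant of incomplete Beta integrals. Near $0$ it is $x^{N(N+a)}$ times a positive analytic function, so $y(0+)=N(N+a)$. Near $1$ we have $y\sim\text{const}\cdot(1-x)^{b+1}$, and this relation may be differentiated.

**Lemma 3.** *We have $y\ge y_0$ on $(0,e_+)$. On $(0,1)$ we have $y''>0$, $y'<0$ and $x<\rho<1$.*

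*Proof.* The quotient $y/y_0$ tends to $1$ at $0$ and to $\infty$ at $e_+$. At a minimum below $1$ we would have $\rho=\rho_0$, and the right side of (5) would be negative. Hence $y\ge y_0$.

Near $1$ we have $y''>0$. Suppose that $x$ is the largest zero of $y''$. Convexity on $[x,1)$ and $y(1-)=0$ give $x<\rho<1$, and then (5) gives $y=(\rho-x)\varphi(\rho)$. Hence $x<\rho<e_+$ and $y(x)\le y_0(x)$. So $y-y_0$ has a minimum at $x$, and $y''(x)\ge y_0''(x)>0$, a contradiction. The remaining claims follow from convexity. ∎

## 4 A comparison principle

Let $s=\zeta(x)$ be a smooth change of variable with $\zeta'>0$. Put $g=A\zeta'$ and $D=d/ds$. For a fixed point $X\neq x$ define
$$\xi_X=D\ln g+\frac1{\zeta'(x)\,(X-x)},\qquad\xi_\infty=D\ln g .$$
Let $\kappa_1=\xi_1$, $\kappa_2=\xi_\infty$, $\kappa_3=\xi_0$ and $\kappa=\kappa_1+\kappa_2+\kappa_3$. Then
$$\kappa_1-\kappa_2=x/g,\qquad\kappa_2-\kappa_3=(1-x)/g,\qquad\kappa=3\kappa_2-D\ln A .$$
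Put $\lambda=D\kappa_2-\kappa_2^2+\kappa\kappa_2$ and $S=\Delta(x)/(4g^2)$, and introduce the polynomials
$$v(\xi)=\xi^2-\kappa\xi+\lambda,\qquad Q(\xi)=S(\xi-\xi_{e_-})(\xi-\xi_{e_+}),\qquad C(\xi)=\prod_i(\xi-\kappa_i).$$
The coefficients of $Q$ are smooth at the edge.

**Lemma 4.**

(a) *We have $D\xi_X=v(\xi_X)$ for every $X$, and $D\ln|S|=-\xi_{e_-}-\xi_{e_+}$.*

(b) *Write $y=gV(s)$ and $\xi=-DV/V$. Then $\xi=\xi_\rho>\kappa_1$ and*
$$\frac{D^2V}V-\kappa\xi+\lambda=2\sqrt{Q(\xi)+VC(\xi)}. \tag{6}$$

(c) *The numbers $q_i=\sqrt{Q(\kappa_i)}$ are $q_1=bx/(2g^2)$, $q_2=\theta A/(2g^2)$ and $q_3=a(1-x)/(2g^2)$, and*
$$N=-\sum_i\frac{q_i}{C'(\kappa_i)}. \tag{7}$$

Thus $-N$ is the second divided difference of $\sqrt Q$ at $\kappa_1,\kappa_2,\kappa_3$.

*Proof.* Part (a) follows by differentiation, using $D\ln\zeta'=\kappa-2\kappa_2$. For (b) we have
$$y'=g\zeta'V(\kappa_2-\xi),\qquad\ell(X)=g\zeta'V(X-x)(\xi_X-\xi),\qquad Ay''=g^2\zeta'(D^2V+\kappa DV+\lambda V). \tag{8}$$
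So the right side of (4) equals $4g^4\zeta'^2V^2\big(Q(\xi)+VC(\xi)\big)$, and the signs are given by Lemma 3.

For (c), use $Q(\xi_X)=A(x)^2\Delta(X)/(4g^4(X-x)^2)$ at $X=1,\infty,0$. The sum in (7) equals $(b-\theta+a)/2=-N$. ∎

From now on $U,p,\delta,W,m,h$ are evaluated at $s$. We call $\zeta$ a *barrier* if
$$(2mp^2-\kappa p+\lambda)_+^2\le4\big(Q(p)+UC(p)\big)\qquad\text{whenever }p>\kappa_1. \tag{9}$$

**Lemma 5.** *If $\zeta$ is a barrier, there is no point at which $V/U>1$, $D(V/U)=0$ and $D^2(V/U)\le0$.*

*Proof.* At such a point $\xi=p>\kappa_1$, $C(p)>0$ and $D^2V/V\le2mp^2$. Since $V>U$, Equation (6) contradicts (9). ∎

In each tail we shall choose a function $c$ and put $\beta_i=\kappa_i+c$. We denote the elementary symmetric polynomials in $\beta_1,\beta_2,\beta_3$ by $B_1,B_2,B_3$, so $B_1=\kappa+3c$.

## 5 Inequalities for the upper tail

Let $x\ge e_+$ and $c=-\xi_{e_-}$. Then $\beta_1>\beta_2>\beta_3>0$, and
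$$Q(\xi)=S(\xi+c)^2+Y(\xi+c),\qquad Y=S(\xi_{e_-}-\xi_{e_+})>0 .$$
Lemma 4(a) gives
$$\begin{gathered}DS=2cS+Y,\qquad DY=-\kappa Y,\qquad Dc=-\lambda-c^2-\kappa c,\\ DB_1=cB_1-2B_2,\qquad DB_2=(2c-B_1)B_2-3B_3 .\end{gathered} \tag{10}$$
We also note that, on either side of the edge,
$$\kappa+\xi_{e_-}=D\ln\frac{g^4}{A\cdot(x-e_-)}\qquad(x>e_-). \tag{11}$$

**Lemma 6.** *Let $\zeta=G$ on $[e_+,1)$. Then $Y=1-2cs$ and $Q(\xi)=s\xi^2+\xi+c(1-cs)$. Moreover*
$$\kappa>c>0,\qquad -cB_1<\lambda<0,\qquad B_2<9c^2 .$$

*Proof.* By Definition 1, $S=s$. So (10) gives the formulas for $Y$ and $Q$, and also $2s\,Dc=\kappa Y-2c$. At $s=0$ we get $\kappa=2c$ and $5c=B_1>0$. At a first zero of $c$ we would have $2s\,Dc=B_1>0$. Hence $c>0$ and $0<Y\le1$.

Put $f=-2s\lambda=\kappa-c(1+Y)$. We have $D\kappa=\sum_iv(\kappa_i)\ge3\lambda-\frac23\kappa^2$, so at every zero of $f$
$$Df\ge(4+Y)\lambda+\tfrac43\kappa^2 .$$
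At $s=0$ we have $Df=-2\lambda$, whence $\lambda<0$. At a first positive zero of $f$ we would have $\lambda=0$ and $Df>0$, which is impossible. Thus $\lambda<0$ and $\kappa>c$.

Next put $\psi=\lambda+cB_1=2c^2-Dc$. Then $2s\psi=c(4+Y)-YB_1$, and
$$D(2s\psi)\ge(4+Y)(2c^2-\psi)+Y\big((\kappa-c)(B_1-c)-c^2\big)\ge8c^2-(4+Y)\psi .$$
The same argument shows that $\psi>0$.

For the last claim we use $B_1B_2+3B_3\ge2B_2^{3/2}$. This is trivial if $\tau=B_1/\sqrt{B_2}\ge2$. For $\sqrt3\le\tau\le2$ it follows from Schur's inequality $9B_3\ge4B_1B_2-B_1^3$ and from $(\tau-1)(\tau-2)(\tau+3)\le0$.

At $s=0$ we have $B_2\le25c^2/3$. At a first point with $B_2=9c^2$ we have $B_1>5c$, so $\kappa>2c$ and
$$D\ln c=-\kappa+\frac{\kappa-2c}{2cs}>-2c,\qquad D\ln B_2\le2c-2\sqrt{B_2}=-4c .$$
Then $B_2/c^2$ has negative derivative at that point, a contradiction. ∎

The second derivative of $G$ jumps at the edge, and for this reason we need an auxiliary function. Define $G_*$ on $[e_+,1)$ by $G_*(e_+)=0$, $G_*'(e_+)=G'(e_+)$, and $G_*'$ proportional to $A^{-3/4}(x-e_-)^{1/4}$.

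**Lemma 7.** *Both $G$ and $G_*$ are barriers on $[e_+,1)$.*

*Proof.* We first show that in both cases
$$\kappa\ge c>0,\qquad\lambda\le0,\qquad Q(p)\ge sp^2+p .$$
For $G$ this is Lemma 6. For $G_*$, Equation (11) gives $\kappa=c=B_1/4$. Then (10) and $B_2\le B_1^2/3$ give $Dc\ge-\frac53c^2$. Hence $\lambda<0$ and $D^2S=(2Dc+4c^2)S+cY\ge0$. At $s=0$ we have $S=0$ and $DS=1$, so $Q(p)\ge Sp^2+p\,DS\ge sp^2+p$.

Let $p>\kappa_1$ and $k=(\kappa p-\lambda)/p^2\ge\kappa/p$. The number
$$\frac{C(p)}{p^3}=\Big(1+\frac cp\Big)^3\prod_i\Big(1-\frac{\beta_i}{p+c}\Big)$$
is positive and at least $(1+c/p)^2(1-(\kappa+2c)/p)$. Hence $1-C(p)/p^3\le\min(1,3k)$. By Lemma 2(a), $Up^3=hp\le\frac12m^2p^4$. Using (3) and $m\le\frac12$ we get
$$\frac{Q(p)+UC(p)}{m^2p^4}\ge1-\tfrac12\min(1,3k)\ge(1-k)_+^2\ge\Big(1-\frac k{2m}\Big)_+^2,$$
which is (9). ∎

## 6 Inequalities for the lower tail

Let $x<e_+$ and $\zeta=G$. Put $r=-s$ and $p_0=2/r$. Definition 1 says that $y_0=g/p_0^2$. By (8), applied to $y_0$, we have $p_0=\xi_{\rho_0}>\kappa_1$.

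Apply the algebra of (4), (5) and (8) to the line through $(x,y_0(x))$ with zero $\rho\in(x,1)$. It shows that $p_0^2Q(\xi_\rho)+C(\xi_\rho)$ has the sign of $y_0(x)-(\rho-x)\varphi(\rho)$. This is non-negative and vanishes at $\rho_0$, so $p_0$ is a double root. In this section $c$ is defined by
$$p_0^2Q(\xi)+C(\xi)=(\xi-p_0)^2(\xi+c). \tag{12}$$
Since $Q(\kappa_i)>0$, we have $\beta_i>0$. Put
$$\alpha_i=1-\frac{\kappa_i}{p_0},\qquad w=1+\frac c{p_0},\qquad z_i=\frac{\beta_i}{p_0+c}=1-\frac{\alpha_i}w .$$
Then $0<\alpha_1<\alpha_2<\alpha_3<w$ and $q_i=\alpha_i\sqrt{\beta_i}$. Let $Z_1,Z_2,Z_3$ be the elementary symmetric polynomials in the $z_i$, and put $z=Z_3^{1/3}$.

By Lemma 4(a), the operator $D+v(\xi)\partial_\xi$ multiplies $C$ by $3\xi-2\kappa$ and multiplies $Q$ by $2\xi-2\kappa$. Also $Dp_0=p_0^2/2$. Hence the polynomial $\Psi$ in (12) satisfies
$$(D+v\partial_\xi)\Psi=(2\xi-2\kappa+p_0)\Psi+(\xi-p_0)C .$$
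Divide by $\xi-p_0$ and evaluate at $p_0$ and at $-c$. This gives
$$p_0^2-2\kappa p_0+2\lambda=\frac{C(p_0)}{p_0+c},\qquad-Dc=v(-c)+\frac{C(-c)}{p_0+c}. \tag{13}$$
The first equation can be rewritten as
$$-2\lambda=(4c-B_1)p_0+c(B_1-c)-B_2+\frac{B_3}{p_0+c}. \tag{14}$$

As $r\to0$, the quantities $\kappa_i$, $\lambda$ and $c=Q(0)+C(0)/p_0^2$ have finite limits, so $\alpha_i,w\to1$. In the limit, (12) becomes $Q(\xi)=\xi+c$ and (14) gives $B_1=4c$. Thus
$$\kappa+\xi_{e_-}=0\qquad\text{at the edge, for the lower branch of }G. \tag{15}$$

**Lemma 8.** *The following hold for $x<e_+$.*

(a) *$4c-B_1\ge B_3/(p_0+c)^2$. In particular $c>0$ and $w\ge4/(4-3z)$.*

(b) *$\kappa_1+\kappa_2\ge0$.*

(c) *$w(4-2Z_1)\le4-Z_1$ and $-\lambda\le cB_1-B_2/3$.*

(d) *With $Z_*=\sum_{i<j}\sqrt{z_iz_j}$ and $\Pi=\prod_{i<j}(\sqrt{z_i}+\sqrt{z_j})$ we have $N\sqrt w\,p_0^{3/2}\,\Pi=1+Z_*$. Moreover $r\ge24z/5$.*

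*Proof.* In this proof a prime denotes $r\,d/dr=-(2/p_0)D$. Put $E=\sum_{i<j}\alpha_i\alpha_j$ and $\mu=\alpha_1\alpha_2\alpha_3/w$. Lemma 4(a) and (13) give, for $\{i,j,k\}=\{1,2,3\}$,
$$\alpha_i'=\alpha_i(3-2\alpha_j-2\alpha_k)+\mu,\qquad w'=3w-2E+3\mu .$$
Let $\Sigma=w+\sum_i\alpha_i=w(4-Z_1)$, so that $p_0(\Sigma-4)=4c-B_1$. Then
$$\Sigma'=3\Sigma-6w^2(2-Z_1+Z_3),\qquad(wZ_3)'=wZ_3\big(3+2w(Z_1-2Z_2+3Z_3)\big).$$

(a) We must show that the positive function $M=\Sigma-wZ_3$ is at least $4$. We have
$$\frac{M'-\frac34M(4-M)}{w^2}=\tfrac34(Z_1+Z_3)^2-12Z_3-2Z_3(Z_1-2Z_2+3Z_3).$$
The right side is increasing in $Z_1\ge3z$ and in $Z_2\ge3z^2$. It is therefore at least
$$z^2(1-z)^2\big(\tfrac34(9+2z+z^2)-6z^2\big)\ge0 .$$
So $M$ is increasing wherever $M<4$. Since $M\to4$ as $r\to0$, we get $M\ge4$.

(b) Put $\alpha=\alpha_1+\alpha_2$. Since $\mu\le\alpha_1\alpha_2$ and $\alpha_3\ge\alpha_2\ge\alpha_1$,
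$$\alpha'\le3\alpha-2\alpha_1\alpha_2-2\alpha_2\alpha\le\tfrac32\alpha(2-\alpha).$$
Since $\alpha\to2$ as $r\to0$, we get $\alpha\le2$.

(c) We have $z_i'/z_i=(2\alpha_i(\alpha_j+\alpha_k)-3\mu)/w>0$, so $f=1-Z_1^2/(4-Z_1)^2$ decreases with $r$. The equation for $\Sigma$ gives $(r^3/\Sigma)'\ge\frac34r^3f$. Integration from $0$ gives $\Sigma f\le4$, which is the first claim.

It also gives $\Sigma-4\le(wZ_1)^2/\Sigma\le(wZ_1)^2/4$. Hence $(4c-B_1)p_0\le B_1^2/4\le cB_1$. Insert this and $B_3/(p_0+c)\le\beta_2\beta_3\le B_2/3$ in (14).

(d) The second divided differences of $X^{1/2}$ and $X^{3/2}$ at $z_1,z_2,z_3$ are $-1/\Pi$ and $Z_*/\Pi$. The identity now follows from (7). We have $\Pi\ge\frac89Z_*\sum_i\sqrt{z_i}\ge\frac83Z_*\sqrt z$ and $Z_*\ge3z$. With $N\ge1$ and (a) this gives
$$r^3\ge\frac{2048\,z^3}{(1+3z)^2(4-3z)}\ge\frac{2048\cdot27}{500}z^3=\Big(\frac{24z}5\Big)^3 .\qquad∎$$

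**Lemma 9.** *$G$ is a barrier on $(0,e_+)$. Moreover $Q(p)+UC(p)\le m^2p^4(1+c/p)$ whenever $p>\kappa_1$.*

*Proof.* Let $p>\kappa_1$. By Lemma 2(b), $d=p_0/p=2\delta/r$ exceeds $1$. By Lemma 8(b),
$$R=\frac{C(p)}{p^2(p+c)}=\Big(1-\frac{\kappa_1}p\Big)\Big(1-\frac{\kappa_2}p\Big)\frac{p-\kappa_3}{p+c}\in(0,1].$$
By (12) and Lemma 2(c),
$$Q(p)+UC(p)=m^2p^4(1+c/p)\,\Theta,\qquad\Theta=1-\omega+\omega R\in[1-\omega,1].$$
This proves the second claim. With $k=(\kappa p-\lambda)/p^2$, it remains to show that $1-k/(2m)\le\sqrt{(1+c/p)\Theta}$.

By (14), Lemma 8(a) and $p+c>\beta_1$,
$$1-2k-R=\frac{p_0-p}{p^2}\Big(B_1-4c+\frac{B_3}{(p+c)(p_0+c)}\Big)\le(d-1)^2z_2z_3\le(d-1)^2z^2=:\eta .$$
The inequality $(1-\frac{1-R}{4m})^2\le1-\omega+\omega R$ holds at $R=1$, and it holds at $R=0$ by Lemma 2(c). By convexity it holds in between. Since $4m\ge1$,
$$1-\frac k{2m}\le\sqrt\Theta+\eta\le\sqrt\Theta\Big(1+\frac\eta{\sqrt{1-\omega}}\Big).$$
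Lemmas 2 and 8(d) give
$$\frac\eta{\sqrt{1-\omega}}=zd\cdot\frac zr\cdot\frac{(2\delta+s)W}{\sqrt\delta}\le0.3\,zd,\qquad zd=z+\frac zr(2\delta+s)\le1.27 .$$
Finally $(1+0.3\,zd)^2\le1+\frac34zd\le1+(w-1)d=1+c/p$, by Lemma 8(a). ∎

## 7 The intersection inequality for Jacobi ensembles

**Theorem 1.** *Let $N\ge4$, $a\ge0$ and $b\ge1$. For all $0<x<1$,*
$$P_{N+1,a,b-1}(x)\le F\big(G_{N,a,b}(x)\big)\le P_{N,a,b}(x). \tag{16}$$
*The right inequality holds for all $N\ge1$ and $a,b\ge0$.*

*Proof.* By continuity we may assume $a>0$ and $b>0$, and also $b>1$ for the left inequality. Let $\hat y$ be the function $y$ for the parameters $(N+1,a,b-1)$. We prove that
$$y\le AG'U(G)\le\hat y .$$
Dividing by $A$ and integrating from $x$ to $1$ then gives (16).

The middle term tends to $N(N+a)$ as $x\to0$, and it is of exact order $(1-x)^b/|\ln(1-x)|$ as $x\to1$.

**The right inequality.** Let $\zeta=G$ on $(0,e_+]$ and $\zeta=G_*$ on $[e_+,1)$. By (11) and (15), $g$ is continuously differentiable. The quotient $V/U=y/(gU(\zeta))$ tends to $1$ at $0$ and to $0$ at $1$. By Lemmas 5, 7 and 9 it has no maximum above $1$; at the edge we use the second derivative from the right. Hence $y\le AG'U(G)$ on $(0,e_+]$.

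Now take $\zeta=G$ on $[e_+,1)$. The quotient is at most $1$ at $e_+$ and tends to $0$ at $1$. By Lemmas 5 and 7 it is at most $1$ throughout.

**The left inequality.** Take $\zeta=G$ and write $\hat y=gV$. The quantities $\Delta,\theta,Q,C,\kappa_i,\lambda$ still refer to $(N,a,b)$.

*Step 1: a differential inequality for $\hat y$.* Let $\rho$ be the zero of the tangent to $\hat y$, and put $\Lambda=-A\hat y''/\hat y'>0$. Equation (5) for the new parameters reads
$$\Lambda^2=\Delta(\rho)-(2b-1)\rho-(2\theta+1)A(\rho)-4\hat y'A(\rho).$$
By convexity, $-\hat y'\rho\le\hat y(0+)=(N+1)(N+1+a)$. With this bound inserted, the right side becomes the square of $b-1-(\theta+1)(1-\rho)$. Since $\Lambda>0$, that expression never vanishes, and it is positive near $x=1$. Hence $\Lambda\le b-1-(\theta+1)(1-\rho)$, and so
$$(\Lambda+\rho)^2\le\Delta(\rho)-4\hat y'A(\rho)-4\theta A(\rho).$$
Let $\xi=-DV/V>\kappa_1$. By (8),
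$$\rho=x\,\frac{\xi-\kappa_3}{\xi-\kappa_2},\qquad1-\rho=(1-x)\frac{\xi-\kappa_1}{\xi-\kappa_2}.$$
Multiplication by $(\xi-\kappa_2)^2/g^2$ therefore gives
$$\Big(\frac{D^2V}V-\kappa\xi+\lambda+(\kappa_1-\kappa_2)(\xi-\kappa_3)\Big)^2\le4\big(Q(\xi)+VC(\xi)\big)-8q_2(\xi-\kappa_1)(\xi-\kappa_3). \tag{17}$$

*Step 2: a minimum point.* The quotient $V/U$ has a limit above $1$ at $0$ and tends to $\infty$ at $1$. Suppose that it has a minimum below $1$. By (11), (15) and Lemma 6, $D\ln g$ jumps upwards at the edge, so the minimum is not attained there. At the minimum point, $V<U$, $\xi=p>\kappa_1$ and $D^2V/V\ge2mp^2$.

In both tails we have
$$Q(p)+UC(p)\le m^2p^4+\tfrac12mcp^3 .$$
In the lower tail this follows from Lemma 9. In the upper tail it follows from Lemma 6, from $C(p)\le(p-\kappa/3)^3\le p^3$, and from $mp^3\ge2$.

Bound the square in (17) from below by its tangent at $2mp^2$, and divide by $4mp^3$. The result is
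$$\frac{2q_2}W(1-\kappa_1\delta)(1-\kappa_3\delta)\le2\beta_2+\beta_3-\tfrac52c-\lambda\delta+\delta\kappa_3(\beta_1-\beta_2). \tag{18}$$

Put $K=\sqrt{B_2}/c$ and $\varepsilon=\delta\sqrt{B_2}$. We claim that at the minimum point $q_2\ge W\beta_2$ and $-\lambda\le cB_1-\chi B_2$, where
$$\begin{array}{llll}\chi=0,&K\le3,&\varepsilon\le0.16&\text{in the upper tail;}\\ \chi=\frac13,&K\le2.31,&\varepsilon\le0.39&\text{in the lower tail.}\end{array} \tag{19}$$
The bounds on $\lambda$ and $K$ follow from Lemmas 6 and 8, using $B_2\le B_1^2/3$ in the lower tail. The other two bounds are proved in Steps 3 and 4. There we use that for positive $X_1,X_2,X_3$,
$$\prod_{i<j}\big(\sqrt{X_i}+\sqrt{X_j}\big)\ge2\sum_{i<j}(X_iX_j)^{3/4}\ge2\Big(\sum_{i<j}X_iX_j\Big)^{3/4}. \tag{20}$$

*Step 3: the upper tail.* By (7), $-N$ is the second divided difference of $q(\beta)=\sqrt{s\beta^2+Y\beta}$ at $\beta_1,\beta_2,\beta_3$. The function $-q''=Y^2/(4q^3)$ is decreasing and is at most $-(\sqrt\beta)''$. The integral formula for divided differences and (20) give $N\le1/(2B_2^{3/4})$. Thus $\sqrt{B_2}\le\frac14$, and $\varepsilon\le0.16$ by Lemma 2(a).

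Put $\Omega_i=q_i/\beta_i$, so that $\Omega_i^2=s+Y/\beta_i$. Replacing $\beta_3$ by $0$ in the divided difference gives
$$N\le\frac{\Omega_2-\Omega_1}{\beta_1-\beta_2}\le\frac Y{\beta_1\beta_2\Omega_2}.$$
Since $c<\beta_1$, we also have $1=Y+2cs\le2\beta_1\Omega_2^2$. Therefore
$$\Omega_2(\Omega_2^2-s)\ge N\beta_1\Omega_2^2\ge2>m(1+h)=W(W^2-s).$$
Both $\Omega_2$ and $W$ exceed $\sqrt s$, so $\Omega_2\ge W$.

*Step 4: the lower tail.* Passing to the new parameters increases $\varphi(\rho)$ by at least $\theta/2+b/(4(1-\rho))$. By Lemma 3,
$$gU>\hat y\ge y_0+(\rho_0-x)\Big(\frac\theta2+\frac b{4(1-\rho_0)}\Big).$$
By Lemmas 2(c) and 4(c), and since $\xi_{\rho_0}=p_0$, this gives
$$\frac{3p}{16}\ge U-\frac{r^2}4\ge\frac{q_2}{p_0-\kappa_2}+\frac{q_1}{2(p_0-\kappa_1)}=\sqrt{\frac w{p_0}}\Big(\sqrt{z_2}+\frac{\sqrt{z_1}}2\Big)\ge\sqrt{\frac w{p_0}}\,Z_2^{1/4}.$$
Lemma 8(d) and (20) give $2N\sqrt w\,p_0^{3/2}Z_2^{3/4}\le1+Z_*$. With $N\ge4$ and $d=p_0/p$ we obtain
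$$d\,wZ_2\le\tfrac3{128}(1+Z_*),\qquad8B_2^{3/4}\le w(1+Z_*).$$

Since $d,w\ge1$ and $Z_*\le\sqrt{3Z_2}$, the first inequality gives $Z_2\le0.031$ and $Z_*\le0.31$. From $\prod_i(1-z_i)\ge0$ we get $Z_1\le1+Z_2$, so $w\le1.54$ by Lemma 8(c). Hence $w(1+Z_*)\le2.02$ and $\sqrt{B_2}\le0.41$.

If $d\le3$, then $\varepsilon^2=d^2w^2Z_2\le\frac9{128}\cdot2.02$. If $d\ge3$, then $\delta=(\delta+s/2)/(1-1/d)\le0.945$ by Lemma 2(b). In both cases $\varepsilon\le0.39$. Finally
$$\alpha_2\ge1-\sqrt{Z_2}>0.8>\sqrt{0.41}\ge W\sqrt{\beta_2},$$
so $q_2=\alpha_2\sqrt{\beta_2}\ge W\beta_2$.

*Step 5: the contradiction.* The left side of (18) is now at least $2\beta_2(1+c\delta)\big(1+c\delta-(\beta_1+\beta_3)\delta\big)$. Inserting the bound on $\lambda$ and rearranging gives
$$\tfrac52c+\chi\delta B_2\le(1+c\delta)\big(\beta_3-2c\delta\beta_2+\delta(B_2+\beta_1\beta_2)\big)\le\beta_3+2\delta(1+c\delta)(B_2-\beta_3^2).$$
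With $\tau=\beta_3/\sqrt{B_2}\le1/\sqrt3$ this reads
$$\tfrac52\le\tau K+2\varepsilon(K+\varepsilon)(1-\tau^2)-\chi\varepsilon K .$$
The right side is increasing in $K$ and in $\varepsilon$. By (19) it is at most
$$3\tau+1.02(1-\tau^2)<2.42\qquad\text{or}\qquad2.31\tau+2.11(1-\tau^2)-0.3<2.45$$
in the upper and the lower tail, respectively. This contradiction shows that $V\ge U$. ∎

## 8 Inequalities for passage times and increasing subsequences

Place independent weights with point probabilities $x(1-x)^k$, $k\ge0$, on an $(N+a)\times N$ grid. Let $T_{N+a,N}$ be the largest total weight of an up-right path between opposite corners. For $N=1$ this is a negative binomial variable. By [6, Theorem 2.5],
$$\Pr(T_{N+a,N}\le n)=P_{N,a,n}(x),$$
so Theorem 1 takes the following form.

**Corollary 1.** *For integers $N\ge4$, $a\ge0$ and $n\ge0$,*
$$\Pr(T_{N+a+1,N+1}<n)\le F\big(G_{N,a,n}(x)\big)\le\Pr(T_{N+a,N}\le n).$$

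**Theorem 2.** *Let $L$ be the length of the longest increasing subsequence of a uniformly random permutation of Poisson size with mean $t^2>0$, and let $G_t$ be defined by (1). For every integer $n\ge0$,*
$$\Pr(L<n)\le F\big(G_t(n)\big)\le\Pr(L\le n).$$
*Consequently $L$ can be coupled with a Tracy–Widom variable $X$ so that, almost surely,*
$$\big|L-G_t^{-1}(X)\big|\le1 .$$
*Here $G_t^{-1}(s)=0$ for $s\le G_t(0)$.*

*Proof.* In Corollary 1 take $a=0$ and $x=1-t^2/N^2$, and let $N\to\infty$. With probability tending to one, the non-zero weights equal $1$ and occupy distinct rows and columns. They then form a uniform permutation, whose size is asymptotically Poisson with mean $t^2$. So both passage times converge in distribution to $L$.

In the variable $\varrho=4N^2(1-x)$ we have, locally uniformly,
$$\Delta\to n^2-\varrho,\qquad\frac{dx}A\to-\frac{d\varrho}\varrho,\qquad y_0\to\sup_{n^2<R<\varrho}\frac{(\varrho-R)(R-n^2)}{4R}=\frac{(\sqrt\varrho-n)^2}4 .$$
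Integration between $n^2$ and $4t^2$ gives the expressions in (1). This proves the inequality.

The function $G_t$ is continuous and strictly increasing in the real variable $n\ge0$. Under the quantile coupling, $L=n$ implies $F(X)\le\Pr(L\le n)\le F(G_t(n+1))$. For $n\ge1$ it also implies $F(X)>\Pr(L\le n-1)\ge F(G_t(n-1))$. Hence $n-1\le G_t^{-1}(X)\le n+1$. ∎

Definition 1 involves only $A$ and $\Delta$, so it also applies to the two other classical ensembles.

- For the Laguerre ensemble with weight $x^ae^{-x}$, $a\ge0$, take $A=x$ and $\Delta=x^2-2(2N+a)x+a^2$. For integer $a$ this is the complex Wishart ensemble, and for $N=1$ it is a Gamma distribution.
- For the Gaussian ensemble with weight $e^{-x^2/2}$, take $A=1$ and $\Delta=x^2-4N$.

**Corollary 2.** *Let $\lambda_N$ be the largest eigenvalue of the Laguerre or Gaussian unitary ensemble of size $N\ge4$, with the weight kept fixed, and let $G_N$ be its signed log-likelihood. Then, for all $x>0$ in the Laguerre case and all real $x$ in the Gaussian case,*
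$$\Pr(\lambda_{N+1}\le x)\le F(G_N(x))\le\Pr(\lambda_N\le x).$$

*Proof.* In Theorem 1, replace $x$ by $x/b$ and let $b\to\infty$, or replace $x$ by $\frac12+x/\sqrt{8b}$ and let $a=b\to\infty$. The eigenvalue densities and the integrals $I$ and $H$ converge to the stated ones. ∎

Consider the totally asymmetric simple exclusion process (TASEP) with jump rate one, started with particles at $0,-1,-2,\dots$. For an integer $a\ge0$, let $J_t$ be the number of particles that have crossed the bond $(a,a+1)$ by time $t$. By [12], $\Pr(J_t\ge N)=\Pr(\lambda_N\le t)$ for the Laguerre ensemble with parameter $a$. Corollary 2 therefore gives an intersection property for the current.

**Corollary 3.** *For all $t>0$ and $N\ge4$,*
$$\Pr(J_t>N)\le F(G_N(t))\le\Pr(J_t\ge N).$$

## 9 Summary

In each row of the table, the Tracy–Widom distribution function at the signed log-likelihood lies between two exact probabilities that are one step apart.

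| Model | Step | Condition | Result |
|---|---|---|---|
| Jacobi unitary ensemble | $(N,b)\to(N+1,b-1)$ | $N\ge4$, $a\ge0$, $b\ge1$ | Theorem 1 |
| Geometric passage time | $(N,n)\to(N+1,n-1)$ | $N\ge4$ | Corollary 1 |
| Increasing subsequence, Poisson size | $n\to n-1$ | none | Theorem 2 |
| Laguerre and Gaussian unitary ensembles | $N\to N+1$ | $N\ge4$ | Corollary 2 |
| TASEP current, step initial condition | $N\to N+1$ | $N\ge4$ | Corollary 3 |

## 10 Discussion

Since $G_t(2t+st^{1/3})\to s$, Theorem 2 contains the Poissonized Baik–Deift–Johansson theorem. Together with the tails of $F$, it also contains the moderate and large deviation exponents on both sides.

The right inequality in (2) leaves no room for a continuity correction. Replacing $n$ by $n+\eta$ in $G_t$, for a fixed $\eta>0$, increases $F(G_t(n))$ by order $t^{-1/3}$ in the central region. There the two sides differ only by $O(t^{-2/3})$ [5].

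The condition $N\ge4$ is used only in Steps 3 and 4 of the proof of Theorem 1. We expect the left inequality in (16) to hold for $N=1,2,3$ as well, but we have not proved it. Permutations of fixed size are not covered, and neither are real Wishart matrices, because the argument needs a continuous parameter and an equation like (4).

For Gamma distributions, the signed log-likelihood approaches its Gaussian limit monotonically in the stochastic order [9]. It is natural to ask whether the approach to $F$ is monotone in the same sense when $N$, $a$ and $b$ grow proportionally.
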